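# Short Hardness Proofs for the Selection Problem in Kidney Exchange Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The selection problem of Smeulders, Bartier, Crama and Spieksma asks how a limited number of crossmatch tests should be allocated in order to maximize the expected number of transplants. We give a short proof of their theorem that the problem with edge probabilities is NP-hard, even when only 2-cycles are allowed. The reduction, from 3-edge-coloring of cubic graphs, leaves the graph unchanged and gives all edges the same probability, which depends on the number of vertices. The same idea yields NP-hardness for vertex probabilities and NP-completeness for explicit scenarios. The two probabilistic versions were originally stated to be NP-complete. We show that, with rational data written in binary, neither belongs to NP unless the polynomial hierarchy collapses.

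## 1 Introduction: selecting crossmatch tests

In a kidney exchange program, two patients can swap their incompatible donors, provided that both transplants pass a *crossmatch test*. Tests are costly, so the program has to choose in advance which swaps to examine. In graph terms, it selects at most $B$ edges, observes which of them survive, and implements a maximum matching among the survivors. Smeulders et al. [2019, 2022] call the task of maximizing the expected size of this matching the *selection problem*. Their model also allows cycles of length up to $K$ and chains of length up to $L$. Their main theorem says that it is already hard in the case just described, where $K=2$ and $L=0$.

The purpose of this note is to prove that theorem without constructing a graph. When failures are rare, a selection that can lose its perfect matching through one failure is worse than a selection that can only lose it through two. To withstand every single failure, a selection needs two edges at each vertex. With a budget of $n$ edges on $n$ vertices, it must then consist of two disjoint perfect matchings. In a cubic graph, these are two color classes of a 3-edge-coloring.

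Our results, all for $K=2$ and $L=0$, are the following.

- The problem with edge probabilities is NP-hard, even on cubic graphs whose edges share one success probability, given in the input (Section 3.1). The proof consists of a union bound and a degree count.
- The problem with vertex probabilities is NP-hard, again with one common probability given in the input, and the problem with explicit scenarios is NP-complete (Sections 3.2 and 3.3).
- With rational data written in binary, the two probabilistic versions are not in NP unless the polynomial hierarchy collapses (Section 4).

The last item explains a difference in wording. Theorems 1 and 2 of Smeulders et al. [2019] say "NP-complete", but their proofs establish NP-hardness and do not address membership in NP. We prove the hardness statements in full. We do not prove membership, and Section 4 shows why it should not be expected. The hardness proofs do not depend on that section.

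## 2 Problem statement

Section 2.1 discusses earlier proofs and the ideas that we borrow. Section 2.2 fixes the notation.

### 2.1 Literature review

Smeulders et al. [2019] reduce from (2,2)-3SAT, a restricted form of satisfiability shown to be NP-complete by Berman et al. [2004]. For edge probabilities, their graph has three vertices per variable, three vertices per clause, three types of edges and two probability values. The analysis determines, case by case, how the budget must be divided over the edge types, and then excludes various adjacencies between selected edges. Two related constructions handle vertex probabilities and explicit scenarios, the latter starting from SAT. The online supplement of the journal version [Smeulders et al., 2022] uses the same source problems. We know of no other proof of these theorems.

Blum et al. [2013] prove NP-hardness when the global budget is replaced by a limit of two tests per vertex. The idea of detecting a special cycle cover through the expected matching size already occurs in their work, with covers by 4-cycles. Adjiashvili et al. [2016] study a deterministic relative of the selection problem: find a cheapest edge set in a bipartite graph that retains a perfect matching after the failure of any one vulnerable edge. Our choice of probabilities imposes a requirement of this kind on a general graph.

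The graph theory that we use is classical. The link between 3-edge-colorings and pairs of disjoint perfect matchings has served in other reductions; see, for example, Esperet and Mazzuoccolo [2013]. Lemma 1 below is a folklore fact about factor-critical graphs, which also follows from the ear decomposition of Lovász [1972]. We prove both facts where they are needed. The interpolation step in Section 4 is a standard technique of Valiant [1979b].

### 2.2 The selection problem with 2-cycles

For $K=2$ and $L=0$, the compatibility graph can be viewed as a simple undirected graph $G=(V,E)$ whose edges are the possible swaps. We write $n=|V|$, and $z(G)$ for the size of a maximum matching in $G$.

With *edge probabilities*, each edge $e$ survives independently with probability $p(e)$. With *vertex probabilities*, each vertex $v$ survives independently with probability $p(v)$, and an edge survives when both its endpoints do. In either model, $\mathbb{E}((V,E^*),p)$ denotes the expected size of a maximum matching among the surviving edges of $E^*\subseteq E$. All numerical data are rational and written in binary.

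## 3 The complexity of the selection problem

We treat the three versions in turn, under the names given to them by Smeulders et al. [2019].

### 3.1 The selection problem with edge probabilities

**Problem:** DecSPedge

**Instance:** A graph $G=(V,E)$, edge probabilities $p$, a budget $B$ and a target $Z$.

**Question:** Is $\mathbb{E}((V,E^*),p)\ge Z$ for some set $E^*\subseteq E$ of at most $B$ edges?

We start from the following standard problem, which is NP-complete [Holyer, 1981].

**Problem:** Cubic 3-Edge-Coloring

**Instance:** A simple graph $G=(V,E)$ in which every vertex has degree 3.

**Question:** Can $E$ be partitioned into three perfect matchings?

**Theorem 1.** *DecSPedge is NP-hard for $K=2$ and $L=0$, even if the graph is cubic and all edges have the same success probability, given in the input.*

*Proof.* Given a cubic graph $G$ on $n$ vertices (so $n$ is even), keep $G$ and set

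$$\delta:=\frac1{n^3},\qquad p(e):=1-\delta\ \ \text{for all } e\in E,\qquad B:=n,\qquad Z:=\frac n2-\frac\delta2 .$$

For $E^*\subseteq E$, let $\varphi$ be the probability that the surviving edges of $E^*$ contain no perfect matching. In that event, the size of a maximum matching falls short of $n/2$ by at least $1$ and at most $n/2$. Otherwise it equals $n/2$. Hence

$$\varphi\ \le\ \frac n2-\mathbb{E}((V,E^*),p)\ \le\ \frac n2\,\varphi. \tag{1}$$

We show that $G$ is 3-edge-colorable if and only if $(G,p,B,Z)$ is a yes-instance.

$\Rightarrow$ Let $E^*$ be the union of two color classes, so that $|E^*|=n$. Each class is a perfect matching, and it loses an edge with probability at most $n\delta/2$. The classes are disjoint, so these two events are independent and $\varphi\le(n\delta/2)^2$. The right-hand side of (1) is therefore at most $n^3\delta^2/8=\delta/8$, and the target is met.

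$\Leftarrow$ Let $E^*$ meet the target, with $|E^*|\le n$. By (1), $\varphi\le\delta/2$. In particular, $E^*$ contains a perfect matching $M$. A vertex of degree at most 1 in $E^*$ would end up isolated with probability at least $\delta$, giving $\varphi\ge\delta$. So all degrees in $E^*$ are at least 2. They sum to at most $2n$, so all are equal to 2. Since $G$ is cubic, the sets $M$, $E^*\setminus M$ and $E\setminus E^*$ are three perfect matchings that partition $E$. □

Holyer's theorem serves only to supply an NP-complete problem, as the theorem of Berman et al. [2004] does in the original proof. For readers who prefer a more elementary starting point, Appendix A gives a slightly longer reduction from Clique, without the restriction to cubic graphs and equal probabilities.

### 3.2 The selection problem with vertex probabilities

**Problem:** DecSPvertex

**Instance:** A graph $G=(V,E)$, vertex probabilities $p$, a budget $B$ and a target $Z$.

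**Question:** Is $\mathbb{E}((V,E^*),p)\ge Z$ for some set $E^*\subseteq E$ of at most $B$ edges?

Here we reduce from Hamiltonian Cycle in graphs with an odd number of vertices. This problem is NP-hard by reduction from Hamiltonian Path [Garey and Johnson, 1979]. Indeed, given a graph with at least two vertices, add a path on three or four new vertices, whichever makes the total odd, and join both its ends to all old vertices. The inner vertices of the new path have degree 2, so every Hamiltonian cycle traverses the whole path. Such a cycle therefore exists if and only if the old graph has a Hamiltonian path.

**Lemma 1.** *Let $H$ be a graph with an odd number $n\ge3$ of vertices and at most $n$ edges. Then $H-v$ has a perfect matching for every vertex $v$ if and only if $H$ is a cycle of length $n$.*

*Proof.* $\Rightarrow$ A vertex of degree at most 1 would be isolated in $H-v$ for some other vertex $v$. So all degrees are at least 2, and hence exactly 2. Thus $H$ is a disjoint union of cycles, one of which is odd. If some vertex $v$ were outside that cycle, then $H-v$ would have an odd component, and no perfect matching.

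$\Leftarrow$ Deleting a vertex from an odd cycle leaves a path with an even number of vertices. □

**Theorem 2.** *DecSPvertex is NP-hard for $K=2$ and $L=0$, even if all vertices have the same success probability, given in the input.*

*Proof.* Given a graph $G$ with an odd number $n\ge3$ of vertices, keep $G$ and set

$$\delta:=\frac1{n^3},\qquad p(v):=1-\delta\ \ \text{for all } v\in V,\qquad B:=n,\qquad Z:=\frac{n-1}2-\frac\delta2 .$$

No matching has more than $(n-1)/2$ edges. A selection meets the target exactly when its expected shortfall from this size is at most $\delta/2$. We show that $G$ is Hamiltonian if and only if $(G,p,B,Z)$ is a yes-instance.

$\Rightarrow$ Let $E^*$ be a Hamiltonian cycle. By Lemma 1, a shortfall requires at least two failed vertices. Its expectation is therefore at most $\frac n2\binom n2\delta^2\le\delta/4$.

$\Leftarrow$ Let $E^*$ meet the target, with $|E^*|\le n$. If $(V,E^*)-v$ had no perfect matching for some $v$, the shortfall would be at least 1 whenever $v$ fails, and its expectation would be at least $\delta$. So no such $v$ exists, and $E^*$ is a Hamiltonian cycle by Lemma 1. □

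### 3.3 The restricted selection problem with explicit scenarios

**Problem:** DecSPscen

**Instance:** A graph $G=(V,E)$, scenarios $E_1,\dots,E_t\subseteq E$, a budget $B$ and a target $Z$.

**Question:** Is $\sum_{s=1}^t z(V,E_s\cap E^*)\ge Z$ for some set $E^*\subseteq E$ of at most $B$ edges?

**Theorem 3.** *DecSPscen is NP-complete for $K=2$ and $L=0$.*

*Proof.* A selection can be checked by computing $t$ maximum matchings, each in polynomial time [Edmonds, 1965]. So the problem is in NP.

Given a graph $G$ with an odd number $n\ge3$ of vertices, create one scenario for each vertex $v$, consisting of all edges not incident to $v$. Set $B:=n$ and $Z:=n(n-1)/2$. Each scenario contributes at most $(n-1)/2$. Hence $E^*$ meets the target if and only if $(V,E^*)-v$ has a perfect matching for every $v$. For $|E^*|\le n$, Lemma 1 says that this holds if and only if $E^*$ is a Hamiltonian cycle. □

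## 4 Membership in NP

In the two probabilistic versions, checking a selection involves an expectation over exponentially many outcomes. We show that this is a real obstacle to membership in NP.

We use two counting problems on a bipartite graph $H$ with sides $X$ and $Y$. Both are #P-hard under polynomial-time Turing reductions.

- **(a)** For $|X|=|Y|$, count the perfect matchings of $H$ [Valiant, 1979a].
- **(b)** Count the subsets of $Y$ that occur as the set of endpoints in $Y$ of a maximum matching, that is, the bases of the transversal matroid presented by $H$ [Colbourn et al., 1995].

In (b), we may assume that some matching covers $X$. To see this, let $X_0\subseteq X$ be the set covered by a fixed maximum matching. By the theorem of Mendelsohn and Dulmage [1958], if a subset of $X$ and a subset of $Y$ can each be covered by a matching, then one matching covers both. Applied to $X_0$ and a basis, this gives a matching with at most $|X_0|$ edges, which must pair the basis with $X_0$. So deleting $X\setminus X_0$ does not change the count.

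**Theorem 4.** *With rational data written in binary, DecSPedge and DecSPvertex are #P-hard under polynomial-time Turing reductions. If either belongs to NP, then the polynomial hierarchy collapses to $\mathrm{P}^{\mathrm{NP}}$.*

*Proof.* When $B=|E|$, selecting all edges is optimal, so the question is whether $\mathbb{E}(G,p)\ge Z$. This expectation lies in $[0,n]$ and is an integer multiple of $1/D$, where $D$ is the product of the denominators of the probabilities. Binary search therefore computes it exactly with polynomially many calls to the decision problem.

We use such evaluations to solve (a) with edge probabilities and (b) with vertex probabilities. By an *item* we mean an edge of $H$ in case (a), and a vertex of $Y$ in case (b). Let $N$ be the number of items. Give each item success probability $x/(1+x)$, where $x$ is a positive integer, and let nothing else fail.

Call a set of items *good* if some matching covers $X$ when exactly these items survive. Let $a_j$ be the number of good sets of size $j$. In both cases, the number to be computed is $a_{|X|}$. The probability $\pi(x)$ that the surviving set is good satisfies

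$$(1+x)^N\,\pi(x)=\sum_{j=0}^N a_jx^j. \tag{2}$$

Obtain $H^+$ from $H$ by adding one vertex adjacent to all of $X$. Neither this vertex nor its edges can fail. In every outcome, the addition increases the maximum matching size by 1 if $X$ could not be covered, and by 0 otherwise. Hence

$$\mathbb{E}(H^+,p)-\mathbb{E}(H,p)=1-\pi(x).$$

We can thus evaluate (2) at $x=1,\dots,N+1$ and recover $a_{|X|}$ by interpolation. This proves #P-hardness.

If either decision problem is in NP, it follows that $\mathrm{P}^{\#\mathrm{P}}\subseteq\mathrm{P}^{\mathrm{NP}}$. The polynomial hierarchy is contained in $\mathrm{P}^{\#\mathrm{P}}$ [Toda, 1991], so it equals $\mathrm{P}^{\mathrm{NP}}$. □

## 5 Conclusions

With rare failures and a budget equal to the number of vertices, the selection problem contains two classical problems directly. Edge failures give 3-edge-coloring of cubic graphs, and vertex failures give Hamiltonicity of graphs of odd order. This accounts for the three hardness results of Smeulders et al. [2019] without variable or clause gadgets, and shows that they do not depend on some edges or vertices being more reliable than others.

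As in the original proofs, our probabilities vary with the size of the instance. The arguments do not settle the case of one fixed success probability, such as $1/2$.

## Appendix A: A reduction from Clique

This second proof that DecSPedge is NP-hard uses only the NP-completeness of Clique [Garey and Johnson, 1979]: given a graph $H$ on a vertex set $W$ and an integer $k$ with $2\le k<|W|$, does $H$ have $k$ pairwise adjacent vertices? The device of combining edges that never fail with edges that rarely survive is taken from Smeulders et al. [2019].

Set

$$r:=|W|-k,\qquad q:=\binom k2,\qquad B:=r+q,\qquad \varepsilon:=\frac1{B^2},\qquad Z:=r+\Big(q-\frac12\Big)\varepsilon.$$

Give the edges of $H$ success probability $\varepsilon$. Add $r$ new vertices, each joined to all of $W$ by *sure* edges, which have success probability 1.

$\Rightarrow$ Select the $q$ edges of a $k$-clique, and $r$ sure edges that match the new vertices to the rest of $W$. Some clique edge survives with probability at least $q\varepsilon-\binom q2\varepsilon^2\ge(q-\frac12)\varepsilon$, so the target is met.

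$\Leftarrow$ Suppose that a selection within the budget meets the target. Let it consist of a set $S$ of sure edges and $b$ edges of $H$, and let $m\le r$ be the size of a maximum matching in $S$. Then $r<Z\le m+b\varepsilon<m+1$. This forces $m=r$, and then $b\ge q$. The budget gives $|S|\le r$, so $S$ is a matching that covers the new vertices.

Each edge of $S$ now has an endpoint of degree 1 in the selection. In every outcome, we can therefore exchange the edges of $S$ into a maximum matching one at a time. The remaining edges of that matching lie within the set $U$ of $k$ vertices missed by $S$. If $U$ spans $h$ edges of $H$, then $Z\le r+h\varepsilon$. Hence $h\ge q$, and $U$ is a clique. □
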